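\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{Diffusion Parameters of Flows\\ in Overloaded Kelly Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the flows between classes in an initially empty open Kelly network, with Poisson arrivals and exponential service times whose rate depends only on the station. Some stations are overloaded and none is critical. Under all of Kelly's position-based disciplines the variance of the flows grows at most linearly. We prove a central limit theorem, with the asymptotic covariances in closed form, in two cases: each overloaded station uses FIFO or processor sharing; or each overloaded station is symmetric or has exogenous arrivals into all its classes. The covariance formula does not involve the disciplines. The diffusion limit, which we obtain in the first case, does involve them, and is Brownian only when each overloaded station serves a single class. If service rates may depend on the class, one overloaded FIFO server with two classes can have flow variance of order $t^{2H}$ for any $H\in(1/2,1)$.
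\end{abstract}

\section{Introduction}

Overload in single-class queueing networks has long been understood. Goodman and Massey \cite{GM} identified the saturated nodes of a non-ergodic Jackson network, and Chen and Mandelbaum \cite{CM} obtained diffusion approximations at all loads. A saturated node eventually never idles, so the other nodes see it as one more exogenous source.

Moka, Nazarathy and Scheinhardt \cite{MNS} analysed the flows of stable multi-class networks. Write $D_{k,l}(t)$ for the number of jobs that move from class $k$ to class $l$ by time $t$. They showed that these processes have a Brownian limit and computed
\begin{equation}\label{eq:sigma}
\sigma_{k\to l,\,k'\to l'}:=\lim_{t\to\infty}\frac{\Cov\big(D_{k,l}(t),D_{k',l'}(t)\big)}{t},
\qquad \sigma^2_{k\to l}:=\sigma_{k\to l,\,k\to l}.
\end{equation}
The scheduling policy drops out because the queues vanish on the diffusion scale. They also remark that overloaded nodes can be included by regarding their service processes as exogenous input.

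When an overloaded station serves several classes, its service process fixes only the total output. The discipline decides which jobs make up that output, and it chooses them from a backlog of order $t$. Under first-in-first-out (FIFO), the class mix leaving at time $t$ is the mix that arrived at a fixed fraction of $t$, and feedback can recycle an early fluctuation indefinitely. This raises the question of the present paper. \emph{Do the limits \eqref{eq:sigma} exist in an overloaded multi-class network, and are they still independent of the discipline?}

We consider Kelly networks \cite{Kelly} that start empty and have no critical station. Theorem~\ref{thm:main} answers both parts positively in two cases. In the first, each overloaded station uses FIFO or processor sharing (PS). In the second, each overloaded station either is symmetric or has exogenous arrivals into all its classes, in which event it may use any of Kelly's disciplines. The answer is the formula of \cite{MNS} for Poisson input, with expected numbers of passes replaced by derivatives of flow rates. In the first case we also find the diffusion limit. It solves a linear equation with delays proportional to time, and it does depend on the discipline. Theorem~\ref{thm:super} shows that with class-dependent service rates \eqref{eq:sigma} can be infinite, although all primitives are exponential.

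Much of the literature on multi-class overload concerns growth rates; see \cite{BJ} for a PS queue, \cite{EBZ} for bandwidth sharing and \cite{SW} for switched networks. A diffusion approximation for an overloaded multi-class PS queue with reneging is given in \cite{Loeser}. We know of no earlier fluctuation theorem for flows through a network of multi-class stations with linearly growing backlogs. The closest insensitivity result concerns a single symmetric M/G/1 queue that starts empty. Its queue length at a fixed time has the same law under all symmetric disciplines, as conjectured in \cite{KZB} and proved by Fralix and Zwart \cite{FZ} using time reversal.

We also reverse time, and we apply the zero service time view of \cite{MNS} to the reversed network. A monotone relative entropy then shows that, given the final state, the discipline asymptotically has no effect on the flows. Lemmas~\ref{lem:traffic} and~\ref{lem:disc} use static and quadratic forms of the entropy that Bramson \cite{Bramson} applied to FIFO fluid networks. The analysis of a PS station resembles that of a P\'olya urn \cite{JansonUrn}. The mechanism behind Theorem~\ref{thm:super} is the large second eigenvalue phenomenon for branching processes, due to Kesten and Stigum \cite{KS}; see also \cite{Janson}.

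Section~\ref{sec:model} gives the model and the theorems. Sections~\ref{sec:reverse}, \ref{sec:diff} and~\ref{sec:insens} prove the three parts of Theorem~\ref{thm:main} in turn, and Section~\ref{sec:super} proves Theorem~\ref{thm:super}. Section~\ref{sec:example} works out an example, which can be read directly after Section~\ref{sec:model}. Section~\ref{sec:concl} lists what remains open.

\section{Model and Main Result}\label{sec:model}

There are $J$ stations and $K$ classes. Class $k$ is served at station $j(k)$, and $\cC_j\neq\emptyset$ is the set of classes at station $j$. The index $0$ stands for the outside, so $D_{0,l}$ counts exogenous arrivals and $D_{k,0}$ counts exits. The network starts empty. The arrivals, service completions and queue length of class $k$ are
\[
A_k=\sum_{i=0}^K D_{i,k},\qquad S_k=\sum_{l=0}^K D_{k,l},\qquad Q_k=A_k-S_k .
\]
Let $N_j=\sum_{k\in\cC_j}Q_k$. Let $T_k(t)$ be the effort spent on class $k$ during $[0,t]$, and let $\cI_j(t)=t-\sum_{k\in\cC_j}T_k(t)$ be the idle time of station $j$. A superscript $j$ on a vector selects its coordinates in $\cC_j$.

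\subsection*{Probabilistic Assumptions}

\begin{enumerate}
\item[(A1)] Exogenous arrivals are Poisson with rates $\alpha_k\ge0$. Service requirements at station $j$ are exponential with rate $\mu_j$. Routing is Bernoulli with matrix $P=(p_{k,l})$ and exit probabilities $p_{k,0}$. All these primitives are independent.
\item[(A2)] Each station uses a discipline of the kind in \cite[Section 3.1]{Kelly}. When $n$ jobs are present, the job in position $i$ receives a fraction $\gamma_j(i,n)$ of the effort. A job that finds $n-1$ others takes position $i$ with probability $\delta_j(i,n)$. The other jobs keep their relative order at arrivals and departures. Here $\gamma_j(\cdot,n)$ and $\delta_j(\cdot,n)$ are arbitrary probability vectors.
\end{enumerate}
FIFO is the case $\gamma_j(1,n)=\delta_j(n,n)=1$. A station is \emph{symmetric} if $\gamma_j=\delta_j$. Examples are PS, where both equal $1/n$, and preemptive last-in-first-out. The state $\x(t)$, which lists the class in each position at each station, is a Markov chain.

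\subsection*{Structural Network Assumptions}

\begin{enumerate}
\item[(A3)] $P$ has spectral radius less than one, and all entries of $(I-P\tr)^{-1}\alpha$ are positive.
\end{enumerate}
The arrival rates $a$ and throughputs $d$ are defined by
\begin{equation}\label{eq:traffic}
a=\alpha+P\tr d,\qquad d^j=q_ja^j,\qquad q_j=\min\{1,\ \mu_j/\one\tr a^j\}.
\end{equation}
Lemma~\ref{lem:traffic} below shows that they are well defined and positive. Station $j$ is \emph{overloaded} if $q_j<1$. Let $O$ be the set of such stations, $b=|O|$, and $\cC_O=\bigcup_{j\in O}\cC_j$.
\begin{enumerate}
\item[(A4)] $O\neq\emptyset$, and no station is critical, that is, $\one\tr a^j\ne\mu_j$ for all $j$.
\end{enumerate}
Put
\[
r_k=d_k/\mu_{j(k)},\qquad \tilde\mu_j=\mu_j/q_j,\qquad \kappa_j=\tilde\mu_j-\mu_j .
\]
For $j\in O$, the vector $r^j$ is a probability vector and $a^j-d^j=\kappa_jr^j$. For $j\notin O$ we have $\one\tr r^j<1$ and $\kappa_j=0$. The vectors $N$, $\cI$, $\kappa$ and $\tilde\mu$ are indexed by $O$.

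The flow rates are $\lambda_{0,l}=\alpha_l$ and $\lambda_{k,l}=d_kp_{k,l}$. We keep only the flows of positive rate, and collect them and their rates in column vectors $D$ and $\lambda$.

\subsection*{Scaling Limits}

Let $X(t)=D(t)-\lambda t$ and $\widehat D^n(t)=X(nt)/\sqrt n$. Weak convergence of processes is in the Skorohod $J_1$ topology. We write $\|\cdot\|_p$ for the $L^p$ norm, and $c,C$ for positive constants that do not depend on $t$ and may change from line to line.

Define matrices $B$ and $P_c$ by $A=BD$ and by $(P_cy)_{k,l}=p_{k,l}y_k$, $(P_cy)_{0,l}=0$. Then $BP_c=P\tr$, the matrix $B$ is onto, and $P_c$ is injective. Put $\Lambda=\diag(\lambda)$ and $\Delta=\diag(d)$. The noise in the network is carried by the martingales
\[
\xi_{0,l}(t)=D_{0,l}(t)-\alpha_lt,\qquad \xi_{k,l}=D_{k,l}-p_{k,l}S_k,\qquad M_k=S_k-\mu_{j(k)}T_k .
\]
Their limits will be independent driftless Brownian motions $\widehat\xi$ and $\widehat M$ with covariance matrices $\Lambda-P_c\Delta P_c\tr$ and $\Delta$.

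\subsection*{Main Result}

Let $\Pi_j=I-r^j\one\tr$ for $j\in O$, and $\Pi_j=I$ otherwise. Let $\Pi$ and $\Theta$ be block diagonal with blocks $\Pi_j$ and $q_jI$. Define
\[
F=P_c\Theta\Pi B,\qquad R=(I-\Theta\Pi P\tr)^{-1}\Theta\Pi,\qquad m_i(k,l)=p_{k,l}R_{k,i},
\]
with $m_i(k,l)=0$ if $i=0$ or $k=0$. The inverse exists by Lemma~\ref{lem:disc}, and $(I-F)^{-1}=I+P_cRB$. Differentiating \eqref{eq:traffic} shows that $m_i(k,l)=\partial\lambda_{k,l}/\partial\alpha_i$ for $i,k\ge1$.

When each overloaded station is FIFO or PS, we also define operators on paths. Let $\cK_jf(t)=\E f(U_jt)$, where the expectation is over $U_j$ only, and where $U_j$ and $\cN_j$ are as follows.
\[
\begin{array}{lll}
j\notin O: & U_j=1, & \cN_j=0;\\
j\in O,\ \text{FIFO}: & U_j=q_j, & \cN_j=I-\Pi_j;\\
j\in O,\ \text{PS}: & \Prob(U_j\le u)=u^{\chi_j}\ \text{on }[0,1],\quad & \cN_j=I-\cK_j\Pi_j .
\end{array}
\]
Here $\chi_j=q_j/(1-q_j)$, so that $\E U_j=q_j$ in all three cases. Let $\cK$ and $\cN$ be the block diagonal operators with these blocks, and put $\cF=P_c\cK\Pi B$.

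\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let the network start empty.

(i) For each $p\ge1$ there is a constant $C$, independent of the disciplines, such that $\|D(t)-\lambda t\|_p\le C\sqrt t$ for $t\ge1$.

(ii) If each overloaded station is FIFO or PS, then $\widehat D^n\Rightarrow\widehat D$. The limit is centred Gaussian, and is the unique continuous solution of
\begin{equation}\label{eq:limit}
\widehat D=\cF\widehat D+\widehat\xi+P_c\,\cN\widehat M
\end{equation}
that is $O(t^\beta)$ as $t\downarrow0$ for all $\beta<1/2$. It is a Brownian motion if and only if each overloaded station serves a single class.

(iii) Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] each overloaded station is FIFO or PS;
\item[(b)] each overloaded station $j$ is symmetric or has $\alpha_k>0$ for all $k\in\cC_j$.
\end{enumerate}
Then $(D(t)-\lambda t)/\sqrt t$ converges in law to a centred normal vector with covariance matrix
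\[
\Sigma=(I-F)^{-1}\Lambda+\Lambda(I-F\tr)^{-1}-\Lambda,
\]
and $\Cov(D(t))/t\to\Sigma$. That is, for one flow and for two distinct flows,
\begin{align}
\sigma^2_{k\to l}&=\big(1+2m_l(k,l)\big)\lambda_{k,l},\label{eq:var}\\
\sigma_{k\to l,\,k'\to l'}&=m_l(k',l')\,\lambda_{k,l}+m_{l'}(k,l)\,\lambda_{k',l'}.\label{eq:cov}
\end{align}
\end{theorem}

With no overloaded station, $m_i(k,l)$ would be the expected number of passes on $k\to l$ by a job starting in $i$. Then \eqref{eq:var} and \eqref{eq:cov} reduce to the Poisson case of \cite[Theorem 1(iii)]{MNS}. In overload $m_i(k,l)$ can be negative, because extra jobs displace others. Since $m_0=0$, the exit flows have the asymptotic covariances of independent Poisson processes.

The second theorem shows that part (i) fails if service rates depend on the class.

\begin{theorem}\label{thm:super}
Consider one FIFO server, initially empty, with Poisson arrivals of rate $1$ into class $1$. After service a class $1$ job rejoins the queue as class $2$, and a class $2$ job leaves. Service times are independent and exponential with means $\rho_1,\rho_2>0$, where $\rho_1+\rho_2>1$. Define $q\in(0,1)$ and $H$ by
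\[
\rho_1q+\rho_2q^2=1,\qquad \rho_2q=q^{-H}.
\]
If $H>1/2$, then $ct^{2H}\le\Var(D_{1,2}(t))\le Ct^{2H}$ for all large $t$. Every $H\in(1/2,1)$ occurs.
\end{theorem}

Before turning to the proofs we settle the traffic equations.

\begin{lemma}\label{lem:traffic}
Under (A3), equations \eqref{eq:traffic} have exactly one non-negative solution, and it is positive.
\end{lemma}
\begin{proof}
Brouwer's theorem on $\{0\le a\le(I-P\tr)^{-1}\alpha\}$ gives existence. Positivity holds because every class can be reached from outside.

Let $(a,d)$ and $(a',d')$ be solutions. The function $\kl(x,y)=x\log(x/y)-x+y$ is non-negative, homogeneous and subadditive. Hence the first equation of \eqref{eq:traffic} gives
\[
\sum_k\kl(a_k',a_k)\le\sum_k\kl(d_k',d_k).
\]
At station $j$, let $x$ and $y$ be the totals of $a'$ and $a$, and let $h$ be the relative entropy of the two normalised vectors. The station contributes $xh+\kl(x,y)$ on the left and $(x\wedge\mu_j)h+\kl(x\wedge\mu_j,y\wedge\mu_j)$ on the right. These are equal if $x,y\le\mu_j$ or if $a'=a$ on $\cC_j$. Otherwise the second is strictly smaller. So one of the two equality cases holds at every station. This gives $d'-d=a'-a=P\tr(d'-d)$, and thus $d'=d$ and $a'=a$.
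\end{proof}

\section{The Zero Service Time View in Reversed Time}\label{sec:reverse}

For a state $x$ put $\nu(x)=\prod_kr_k^{Q_k(x)}$. The states with a given value of $N\in\mathbb N^O$ have total mass $c_\nu=\prod_{j\notin O}(1-\one\tr r^j)^{-1}$. Let $\nu_N$ be $\nu$ restricted to these states and normalised. Under $\nu_N$ the stations are independent. The classes in the positions of $j\in O$ are i.i.d.\ with law $r^j$, and the other stations have geometric queue lengths.

The \emph{reversed network} has exogenous arrival rates $\lambda_{k,0}$, service rates $\tilde\mu_j$, and routing probabilities $\tilde p_{l,k}=\lambda_{k,l}/a_l$ for $0\le k\le K$. The roles of $\gamma_j$ and $\delta_j$ are exchanged. By (A3) its routing matrix $\tilde P$ has spectral radius less than one. Write $\tilde\Prob_x$ for its law from state $x$, and $\tilde\x$ and $\tilde\cI$ for its state and idle times. A \emph{history} records the time, classes and positions of every transition.

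\begin{lemma}\label{lem:reverse}
Let $\Phi\ge0$ be a function of the history on $[0,t]$, and let $\tilde\Phi$ be the same function applied to the history read backwards. Then
\[
\E[\Phi;\ \x(t)=x]=\nu(x)\,\tilde\E_x\big[\tilde\Phi\,e^{-\kappa\cdot\tilde\cI(t)};\ \tilde\x(t)=\emptyset\big].
\]
\end{lemma}
\begin{proof}
Put $r_0=1$. A transition on $k\to l$ has rate $\lambda_{k,l}/r_k$ times its position factors $\gamma$ and $\delta$. Its reversal has rate $\lambda_{k,l}/r_l$ times the same factors. Along a history from $\emptyset$ to $x$, the ratios $r_l/r_k$ multiply to $\nu(x)$.

Next, $\sum_k(\alpha_k-\lambda_{k,0})=\sum_k(a_k-d_k)=\sum_j\kappa_j$. So in any state the total transition rate of the original network exceeds that of the reversed one by the sum of $\kappa_j$ over the empty stations. The ratio of the two path densities is therefore $\nu(x)e^{-\kappa\cdot\cI(t)}$.
\end{proof}

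In the reversed network, take all jobs that are present initially or arrive by time $t$, and follow each until it exits. Let $\breve D_{k,l}$ be their total number of passes from $l$ to $k$. Then $\breve A=B\breve D$ counts their services by class. Let $\breve T_k$ be their total service requirement in class $k$, and for $j\in O$ put
\[
n_j=\one\tr\breve A^j,\qquad W_j=\one\tr\breve T^j .
\]
These are zero service time quantities in the sense of \cite{MNS}. They are sums over independent jobs, whose contributions have all moments, and their joint law does not involve the disciplines. Their means are linear in $(Q(x),t)$, with
\begin{equation}\label{eq:mean}
\tilde\E_x\breve A=(I-\tilde P\tr)^{-1}\big(Q(x)+t\lambda_{\cdot,0}\big).
\end{equation}
At $Q=(a-d)t$, the means of $\breve A$, $\breve D$, $\breve T$, $n$ and $W$ are $at$, $\lambda t$, $rt$, $\tilde\mu t$ and $t\one$.

Let $\psi(y)=e^{-\kappa\cdot y}$ for $y\in[0,\infty)^O$ and $\psi(y)=0$ elsewhere, and put $\Psi_t=\psi(t\one-W)$. If $\tilde\x(t)=\emptyset$, then all the work has been done. In that case $\breve D$ is the flow vector of the history read backwards, and $\Psi_t=e^{-\kappa\cdot\tilde\cI(t)}$. Dropping the event $\{\tilde\x(t)=\emptyset\}$ in Lemma~\ref{lem:reverse} gives, for $f\ge0$,
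\begin{equation}\label{eq:major}
\E f(D(t))\le c_\nu\sum_{N\in\mathbb N^O}\tilde\E_{\nu_N}\big[f(\breve D)\Psi_t\big].
\end{equation}

\begin{lemma}\label{lem:gamma}
For each $m\ge0$ there is $C$ such that, for all $x$ and $t\ge1$,
\[
\tilde\E_x[\Psi_t\mid\breve D]\le Ct^{-b/2}\big(1+|n-\tilde\mu t|/\sqrt t\big)^{-m}.
\]
\end{lemma}
\begin{proof}
Given $\breve D$, the $W_j$ are independent gamma variables with shapes $n_j$ and rates $\tilde\mu_j$, so the expectation factorises over $O$. A factor with $n_j=0$ is $e^{-\kappa_jt}$. Any other factor equals
\[
\tilde\mu_j\int_0^te^{-\kappa_ju}\,\pi\big(n_j-1;\tilde\mu_j(t-u)\big)\,du,\qquad \pi(i;y)=e^{-y}y^i/i!\,.
\]
By Stirling's formula, $\pi(i;y)\le C(1+y)^{-1/2}(1+|i-y|/\sqrt{1+y})^{-m}$. So the Poisson probability in the integral is at most
\[
C(1+u)^{m+1}\,t^{-1/2}\big(1+|n_j-\tilde\mu_jt|/\sqrt t\big)^{-m}.
\]
Integrate over $u$ and multiply over $j$.
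\end{proof}

\begin{lemma}\label{lem:inj}
We have $|\tilde\E_{\nu_N}n-\tilde\mu t|\ge c|N-\kappa t|-C$.
\end{lemma}
\begin{proof}
Put $\epsilon=N-\kappa t$. Let $w^j=\epsilon_jr^j$ for $j\in O$, and $w^j=0$ otherwise. By \eqref{eq:mean}, $\tilde\E_{\nu_N}\breve A-at=y+O(1)$, where $y=w+\tilde P\tr y$. It suffices to show that the linear map $\epsilon\mapsto(\one\tr y^j)_{j\in O}$ is injective.

Use the norm $|y|_a^2=\sum_k|y_k|^2/a_k$. Since $\tilde P\tr a\le d\le a$, the Cauchy--Schwarz inequality gives $|\tilde P\tr y|_a\le|y|_a$. Suppose that $\one\tr y^j=0$ for all $j\in O$. Then $y$ is orthogonal to $w$, because $r^j$ is proportional to $a^j$. Hence $|y|_a^2+|w|_a^2=|\tilde P\tr y|_a^2\le|y|_a^2$, and $\epsilon=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
Fix $N$, put $v=|N-\kappa t|/\sqrt t$, and work under $\tilde\Prob_{\nu_N}$. Let $\zeta=(\breve D-\tilde\E_{\nu_N}\breve D)/\sqrt t$. Since $t+|N|\le Ct(1+v)$, Rosenthal's inequality gives $\|\zeta\|_m\le C\sqrt{1+v}$ for each $m$. By \eqref{eq:mean} and Lemma~\ref{lem:inj},
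\[
\frac{|\breve D-\lambda t|}{\sqrt t}\le C(1+v)+|\zeta|,\qquad
\frac{|n-\tilde\mu t|}{\sqrt t}\ge cv-C(1+|\zeta|).
\]
By Markov's inequality, the probability that the last expression is below $cv/2$ decays faster than any power of $1+v$. Lemma~\ref{lem:gamma} with $m$ large, and Cauchy--Schwarz, now give
\[
\tilde\E_{\nu_N}\big[|\breve D-\lambda t|^p\Psi_t\big]\le Ct^{p/2}\,t^{-b/2}(1+v)^{-b-1}.
\]
The sum of $t^{-b/2}(1+v)^{-b-1}$ over $N$ is bounded for $t\ge1$, so \eqref{eq:major} completes the proof.
\end{proof}

Call a family of events \emph{rare} if its probabilities are $O(t^{-m})$ for all $m$. Call a process $f$ \emph{negligible} if $\|f(t)\|_p=O(t^{2/5})$ for all $p$. The transitions of the network are dominated by a Poisson process. So a quantity bounded linearly by $t$ and the number of transitions is negligible if it is $O(t^{2/5})$ outside a rare event.

\begin{lemma}\label{lem:rare}
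The processes $\cI_j$ for $j\in O$, and $Q_k$ for $k\notin\cC_O$, are negligible. For $j\in O$ and any fixed $C$, the following event is rare: at time $t$, some block of at most $Ct^{3/5}$ consecutive positions at station $j$ has a vector $y$ of class counts with $|\Pi_jy|>t^{2/5}$.
\end{lemma}
\begin{proof}
It is rare for more than $t^2$ jobs to be present, so only polynomially many values of $N$, and polynomially many blocks, need be considered. Lemma~\ref{lem:reverse} gives $\E[e^{\kappa\cdot\cI(t)};\x(t)=x]\le\nu(x)$. Hence $\{\cI_j(t)>t^{2/5}\}$ is rare. Under $\nu_N$, the variable $Q_k$ has a geometric tail for $k\notin\cC_O$. Also under $\nu_N$, the vector $\Pi_jy$ is a sum of bounded, centred, independent terms. By Hoeffding's inequality its norm exceeds $t^{2/5}$ with probability $O(\exp(-ct^{1/5}))$. A union bound finishes the proof.
\end{proof}

\section{The Diffusion Parameters}\label{sec:diff}

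The martingale $(\xi,M)$ has bounded jumps, and its predictable covariations are linear in $t$ and $T(t)$. By Theorem~\ref{thm:main}~(i), $\mu_{j(k)}T_k(t)/t\to d_k$ in probability. The martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} therefore gives, under any disciplines,
\begin{equation}\label{eq:mart}
n^{-1/2}\big(\xi(n\,\cdot),M(n\,\cdot)\big)\Rightarrow(\widehat\xi,\widehat M).
\end{equation}
For the rest of this section each overloaded station is FIFO or PS. We first show that $X$ satisfies \eqref{eq:limit} approximately, and then invert $I-\cF$.

\begin{lemma}\label{lem:station}
The process $\varepsilon=X-\cF X-\xi-P_c\,\cN M$ is negligible.
\end{lemma}
\begin{proof}
We have $X(t)=P_c(S(t)-dt)+\xi(t)$ and $BX(t)=A(t)-at$. So it suffices to show, station by station, that $S(t)-dt$ and $(\cK\Pi BX+\cN M)(t)$ differ negligibly. For $j\notin O$ the difference is $-Q^j(t)$, and Lemma~\ref{lem:rare} applies.

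Fix $j\in O$ and drop it from the notation. We have $\Pi a=\Pi d=0$ and
\[
(I-\Pi)(S(t)-dt)=(I-\Pi)M(t)-\mu\,\cI(t)\,r ,
\]
where the last term is negligible. It remains to treat $\Pi S$.

\emph{FIFO.} We must show that $\Pi(S(t)-A(qt))$ is negligible. Number the visits to the station in order of arrival. Up to sign, $S(t)-A(qt)$ is the vector of class counts of the visits with numbers between $\one\tr S(t)$ and $\one\tr A(qt)$. Put $t'=(1+q)t/2$. By Theorem~\ref{thm:main}~(i), outside a rare event both of these numbers are $\mu t+O(t^{3/5})$, while
\[
\one\tr S(t')=\mu t'+O(t^{3/5}),\qquad \one\tr A(t')=\mu t'/q+O(t^{3/5}).
\]
Since $t'<t<t'/q$, the visits in question form a block of $O(t^{3/5})$ consecutive positions at time $t'$. Now apply Lemma~\ref{lem:rare}.

\emph{PS.} Here $\mu T(t)=\int_0^t\mu Q(s)/N(s)\,ds$, with $0/0=0$, and $\mu=\chi\kappa$. Therefore $\Pi S=\Pi M+y+e$, where
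\[
y(t)=\chi\int_0^t\frac{\Pi Q(s)}{s}\,ds,\qquad
e(t)=\chi\int_0^t\frac{\Pi Q(s)}{N(s)}\cdot\frac{\kappa s-N(s)}{s}\,ds .
\]
For $s\ge1$, each factor in the second integrand is $O(s^{-1/2})$ in every $L^p$, by Theorem~\ref{thm:main}~(i). For the first factor we also use that it is bounded and that $\{N(s)<\kappa s/2\}$ is rare. The integral over $[0,1]$ is at most $C+C\sum_i\log(1/s_i)$, where the $s_i$ are the exogenous arrival times in $[0,1]$. This sum has all moments. Hence $\sup_{s\le t}|e(s)|$ is $O(\log t)$ in every $L^p$.

Since $Q=A-S$, we have $y'(t)=(\chi/t)(\Pi A-\Pi M-e-y)(t)$ almost everywhere. Multiplying by $t^\chi$ and integrating gives $y=\cK(\Pi A-\Pi M-e)$. Thus
\[
\Pi S=\cK\Pi A+(I-\cK)\Pi M+(I-\cK)e .
\]
The last term is negligible, and $(I-\Pi)+(I-\cK)\Pi=\cN$.
\end{proof}

For $z\in\mathbb C^O$, let $\Theta(z)$ be $\Theta$ with $q_j$ replaced by $z_j$ for $j\in O$. Put $F(z)=P_c\Theta(z)\Pi B$.

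\begin{lemma}\label{lem:disc}
If $|z_j|\le\sqrt{q_j}$ for all $j\in O$, then $I-\Theta(z)\Pi P\tr$ and $I-F(z)$ are non-singular.
\end{lemma}
\begin{proof}
The two determinants are equal because $BP_c=P\tr$. Suppose that $x=\Theta(z)\Pi y$ with $y=P\tr x$. Put $v_k=|x_k|^2/d_k$ and $w_k=|y_k|^2/a_k$. Since $P\tr d\le a$, Cauchy--Schwarz gives $w\le P\tr v$. The bound on $z$ gives $v_k\le|(\Pi y)_k|^2/a_k$. Moreover $\Pi$ is an orthogonal projection for $|\cdot|_a$. So
\[
\one\tr v\le|\Pi y|_a^2\le|y|_a^2=\one\tr w\le\one\tr v .
\]
Equality forces $\Pi y=y$. Then $v\le w\le P\tr v$, and (A3) gives $v=0$.
\end{proof}

Expand $(I-F(z))^{-1}=\sum_{\n\in\mathbb N^O}G_\n z^\n$. By Lemma~\ref{lem:disc} and compactness, this function is analytic on a polydisc slightly larger than the one in the lemma. Hence, for some $\beta_0\in(0,1/2)$,
\begin{equation}\label{eq:sum}
\sum_\n|G_\n|\prod_{j\in O}q_j^{\beta\n_j}<\infty\qquad\text{for all }\beta\ge\beta_0 .
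\end{equation}
Fix $t_0>0$ and $\beta\in[\beta_0,1/2)$. Consider the Banach space of c\`adl\`ag paths on $[0,t_0]$ with finite norm $\sup_{t>0}|f(t)|/t^\beta$. On this space the operators $\cK_j$ commute, and by Jensen's inequality $\cK_j$ has norm at most $\E U_j^\beta\le q_j^\beta$. Therefore $I-\cF$ has the bounded inverse
\[
\cG f(t)=\sum_\n G_\n\,\E f(U_\n t).
\]
Here $U_\n$ is a product of independent factors, $\n_j$ of which are copies of $U_j$. Since $\E U_j=q_j$,
\begin{equation}\label{eq:linear}
f(t)=tw\ \text{on }[0,t_0]\quad\Longrightarrow\quad\cG f(t)=t(I-F)^{-1}w\ \text{on }[0,t_0].
\end{equation}

Put $\widehat V=\widehat\xi+P_c\,\cN\widehat M$ and $\widehat D=\cG\widehat V$. Brownian paths lie in each of these spaces. So $\widehat D$ is the unique solution described in Theorem~\ref{thm:main}~(ii), and it is centred Gaussian.

\begin{proposition}\label{prop:fclt}
$\widehat D^n\Rightarrow\widehat D$, jointly with \eqref{eq:mart}.
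\end{proposition}
\begin{proof}
Let $V=X-\cF X$ and $V^n(t)=V(nt)/\sqrt n$. The path $X$ is linear until the first arrival, so it lies in the space above. As $\cG$ commutes with scaling, $\widehat D^n=\cG V^n$.

By Lemma~\ref{lem:station} with $p=20$, the maximum of $|\varepsilon|$ over the integers in $[0,t]$ has mean $O(t^{9/20})$. The oscillation of $\varepsilon$ between consecutive integers is at most $C$ plus $C$ times the largest number of transitions in a unit subinterval of $[0,t]$. That number has mean $O(\log t)$. Thus $\E\sup_{s\le t}|\varepsilon(s)|=o(\sqrt t)$, and \eqref{eq:mart} gives $V^n\Rightarrow\widehat V$.

With Doob's inequality we also get $\E\sup_{s\le t}|V(s)|\le C\sqrt t$ for $t\ge1$. The same bound holds for $t\le1$, where $\E\sup_{s\le t}|X(s)|\le Ct$. So the supremum over $[0,t_0]$ of the term $\n$ in the series for $\cG V^n$ has mean at most $C\sqrt{t_0}\,|G_\n|\prod_jq_j^{\n_j/2}$. By \eqref{eq:sum}, the tails of the series are small uniformly in $n$. Each partial sum converges by the continuous mapping theorem, and the result follows.
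\end{proof}

Define $\Gamma(s,t)=\sum_\n G_\n\,\E[(U_\n s)\wedge t]\,\Lambda$. By \eqref{eq:linear}, $\Gamma(s,t)=s(I-F)^{-1}\Lambda$ when $s\le t$.

\begin{proposition}\label{prop:cov}
We have
\[
\Cov\big(\widehat D(s),\widehat D(t)\big)=\Gamma(s,t)+\Gamma(t,s)\tr-(s\wedge t)\Lambda .
\]
In particular, $\Cov(\widehat D(1))=\Sigma$.
\end{proposition}
\begin{proof}
Let $Z$ be a driftless Brownian motion with covariance matrix $\Lambda$, independent of $(\widehat\xi,\widehat M)$. We first prove a Gaussian form of Burke's theorem:
\begin{equation}\label{eq:burke}
\cF Z+\widehat V\ \text{ has the same law as }\ Z .
\end{equation}
Since $P_c\widehat M+\widehat\xi$ has the law of $Z$, it suffices to show that $\cK\Pi BZ+\cN\widehat M$ has the law of $\widehat M$. The process $BZ$ has covariance matrix $\diag(a)$, so the stations can be treated separately. For $j\notin O$ the claim holds because $a^j=d^j$.

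Fix $j\in O$ and drop it from the notation. The processes $\Pi\widehat M$ and $(I-\Pi)\widehat M$ are independent, since $\Pi\Delta\one=\Pi d=0$. Also $\Pi BZ$ is an independent copy of $q^{-1/2}\Pi\widehat M$. For FIFO the claim now follows from Brownian scaling. For PS we need that, for independent standard Brownian motions $Z_1,Z_2$, the process
\[
q^{-1/2}\cK Z_1(t)+(I-\cK)Z_2(t)=q^{-1/2}\int_0^t\big(1-(u/t)^\chi\big)dZ_1(u)+\int_0^t(u/t)^\chi dZ_2(u)
\]
is again a standard Brownian motion. For $s\le t$, with $h=(s/t)^\chi$, its covariance is
\[
\frac{s(\chi+1)}{\chi}\Big(1-\frac{1+h}{\chi+1}+\frac{h}{2\chi+1}\Big)+\frac{sh}{2\chi+1}=s .
\]
This proves \eqref{eq:burke}.

Apply $\cG$ to \eqref{eq:burke}. The sum of the independent processes $\cG Z-Z$ and $\widehat D$ has the law of $\cG Z$. So the covariance function of $\widehat D$ is that of $\cG Z$ minus that of $\cG Z-Z$. As $\Cov(\cG Z(s),Z(t))=\Gamma(s,t)$, this is the stated formula.
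\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii)]
Only the last assertion is left. If each overloaded station has one class, then $\Pi_j=0$ for $j\in O$. Then $\cF$ and $\cN$ are matrices, and $\widehat D$ is Brownian.

Conversely, let $\widehat D$ be Brownian and put $\phi(t)=t\wedge1$. Proposition~\ref{prop:cov} gives $\Gamma(t,1)=\phi(t)(I-F)^{-1}\Lambda$ for all $t$. In other words, $\cG(\phi w)=\phi\,(I-F)^{-1}w$ for all vectors $w$. Applying $I-\cF$ shows that $\cF(\phi w)=\phi Fw$ for all $w$. Since $P_c$ is injective and $B$ is onto, $\cK_j\phi=q_j\phi$ whenever $\Pi_j\neq0$. Letting $t\to\infty$ gives $q_j=1$ for such $j$. So $\Pi_j=0$ for every $j\in O$, which means $|\cC_j|=1$.
\end{proof}

\section{Asymptotic Variance and Insensitivity}\label{sec:insens}

We now assume condition (b). Lemma~\ref{lem:station} is no longer available. Instead we find the limiting law of the flows given the final queue lengths, and then recover the law of the queue lengths by deconvolution.

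Define
\[
g_t(x)=\tilde\E_x\Psi_t,\qquad h_t(x)=\tilde\E_x[\Psi_t;\ \tilde\x(t)=\emptyset].
\]
Lemmas~\ref{lem:reverse} and~\ref{lem:gamma} give
\begin{equation}\label{eq:hg}
\Prob(\x(t)=x)/\nu(x)=h_t(x)\le g_t(x)\le Ct^{-b/2},\qquad t\ge1.
\end{equation}
For $x$ with $h_t(x)>0$, let $\mathbb G^x_t$ have density $\Psi_t/g_t(x)$ with respect to $\tilde\Prob_x$. Let $\mathbb H^x_t$ be $\mathbb G^x_t$ conditioned on $\tilde\x(t)=\emptyset$. By Lemma~\ref{lem:reverse}, $\mathbb H_t^x$ gives the law of the true history, read backwards, conditional on $\x(t)=x$. Under $\mathbb G^x_t$, the law of $(\breve D,\breve T)$ does not involve the disciplines. The next lemma shows that the two measures agree asymptotically, except near the end of the reversed history.

\begin{lemma}\label{lem:entropy}
Let $s=t^{1/4}$. Let $\tau_t(x)$ be the total variation distance between the laws of the reversed history on $[0,t-s]$ under $\mathbb H^x_t$ and $\mathbb G^x_t$. Then $\E\,\tau_t(\x(t))\to0$.
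\end{lemma}
\begin{proof}
Put $f_t=h_t/g_t$ and $\ell(t)=\E\log f_t(\x(t))\le0$. We first bound $\ell$ from below for $t\ge1$. With $v(x)=|N(x)-\kappa t|/\sqrt t$, Jensen's inequality gives
\[
\E\log\frac{e^{-v(\x(t))}}{h_t(\x(t))}\le\log\sum_x\nu(x)e^{-v(x)}\le\log(Ct^{b/2}).
\]
By Theorem~\ref{thm:main}~(i), $\E v(\x(t))\le C$. Together with \eqref{eq:hg} this yields $\ell(t)\ge-C$.

Now take any $1\le s\le t$. Let $\mathcal H$ be generated by the reversed history on $[0,t-s]$, and put $y=\tilde\x(t-s)$ and $u=\tilde\cI(t-s)$. Then $t\one-W=u+(s\one-W')$, where $W'$ is the part of $W$ not yet done at time $t-s$. By the memoryless property, given $\mathcal H$, the vector $W'$ has the law of $W$ for initial state $y$ and horizon $s$. Since $\psi(u+w)\ge\psi(u)\psi(w)$ for all $w$, with equality when $w\ge0$,
\[
\tilde\E_x[\Psi_t\mid\mathcal H]\ge\psi(u)g_s(y),\qquad
\tilde\E_x[\Psi_t;\ \tilde\x(t)=\emptyset\mid\mathcal H]=\psi(u)h_s(y).
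\]
Hence the density of $\mathbb H^x_t$ with respect to $\mathbb G^x_t$ on $\mathcal H$ is at most $f_s(y)/f_t(x)$.

Take logarithms, integrate with respect to $\mathbb H^x_t$, and average over $x=\x(t)$. After this averaging $y$ has the law of $\x(s)$. So the mean relative entropy on $\mathcal H$ is at most $\ell(s)-\ell(t)$. Relative entropy is non-negative, so $\ell$ is non-increasing. Being bounded, it converges, and $\ell(t^{1/4})-\ell(t)\to0$. Pinsker's inequality completes the proof.
\end{proof}

Split $\cC_O$ into the set $\cC'$ of classes at symmetric stations and the remainder $\cC''$. By (b), $\alpha_k>0$ on $\cC''$. Define
\[
\eta_k=M_k\quad(k\in\cC'),\qquad \eta_k=\xi_{0,k}\quad(k\in\cC''),\qquad Y(t)=(X(t),\eta(t)).
\]
The vector $Y(t)$ is a linear function of $t$, $D(t)$ and $(T_k(t))_{k\in\cC'}$. Let $\breve Y$ be the same function of $t$, $\breve D$ and $(\breve T_k)_{k\in\cC'}$. Put $v_t(x)=(Q(x)-(a-d)t)/\sqrt t$.

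\begin{lemma}\label{lem:local}
There are matrices $L$ and $\Sigma_0$, depending on the disciplines only through the split $(\cC',\cC'')$, with the following property. For each $\theta$, as $t\to\infty$, uniformly over $x$ with $v_t(x)$ in a bounded set, we have $g_t(x)\ge ct^{-b/2}$ and
\[
\frac{\tilde\E_x\big[e^{\mathrm i\theta\cdot\breve Y/\sqrt t}\,\Psi_t\big]}{g_t(x)}=\exp\big(\mathrm i\theta\cdot Lv_t(x)-\tfrac12\theta\tr\Sigma_0\theta\big)+o(1).
\]
\end{lemma}
\begin{proof}
It suffices to consider sequences along which $v_t(x)\to v$. Apply the central limit theorem to the sums over independent jobs. Under $\tilde\Prob_x$, the vector $(\breve Y,W-t\one)/\sqrt t$ converges to a normal vector $(Y_*,W_*)$. By \eqref{eq:mean} and the line after it, the mean of the limit is linear in $v$. Its covariance matrix does not depend on $v$.

Let $\varphi_t(\theta,\omega)$ be the characteristic function before the limit. Condition on everything except the first service requirements of the initial jobs in $\cC_O$. This gives
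\[
|\varphi_t(\theta,\omega)|\le\prod_{k\in\cC_O}\Big(1+\frac{(\omega_{j(k)}-\theta_k')^2}{\tilde\mu_{j(k)}^2t}\Big)^{-Q_k(x)/2}\le C\prod_{j\in O}\frac1{1+\omega_j^2}
\]
for large $t$, where the $\theta'_k$ depend only on $\theta$. The second step uses $Q_k(x)\ge ct$ and Bernoulli's inequality. In particular, $W_*$ is non-degenerate.

By Fourier inversion, the complex measure $\tilde\E_x[e^{\mathrm i\theta\cdot\breve Y/\sqrt t};\,(W-t\one)/\sqrt t\in dw]$ has a density $p_t(\theta,w)$. By dominated convergence, this density converges uniformly in $w$ to the corresponding density $p(\theta,w)$ for $(Y_*,W_*)$, which is bounded and continuous. Therefore
\[
t^{b/2}\,\tilde\E_x\big[e^{\mathrm i\theta\cdot\breve Y/\sqrt t}\Psi_t\big]=\int\psi(y)\,p_t(\theta,-y/\sqrt t)\,dy\ \to\ \frac{p(\theta,0)}{\prod_{j\in O}\kappa_j}.
\]
Taking $\theta=0$ gives the bound on $g_t$. The ratio $p(\theta,0)/p(0,0)$ is the characteristic function of $Y_*$ given $W_*=0$. That law is normal, with mean linear in $v$ and covariance matrix free of $v$.
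\end{proof}

The family $(Y(t)/\sqrt t,\,v_t(\x(t)))$ is tight, by Theorem~\ref{thm:main}~(i) and \eqref{eq:mart}. Let $(\widehat Y,\widehat Q)$ be any limit point as $t\to\infty$. By Lemma~\ref{lem:rare}, $\widehat Q$ vanishes outside $\cC_O$, and we regard it as a vector indexed by $\cC_O$.

\begin{proposition}\label{prop:split}
$\widehat Y=L\widehat Q+Z$, where $Z$ is centred normal with covariance matrix $\Sigma_0$ and is independent of $\widehat Q$.
\end{proposition}
\begin{proof}
Let $s=t^{1/4}$. Obtain $Y'$ from $Y(t)$ by leaving out the transitions and effort in $[0,s]$. Then $(Y(t)-Y')/\sqrt t\to0$ in probability. A symmetric station divides its effort in the same way in both directions of time. So $Y'$ is computed from the passes and effort of the reversed network on $[0,t-s]$. By Lemma~\ref{lem:entropy}, its conditional law given $\x(t)=x$ may be evaluated under $\mathbb G^x_t$, with an error whose mean tends to zero.

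Let $\Omega_t$ be the event that at most $t^{1/3}$ jobs are present at reversed time $t-s$. Its mean probability tends to one under $\mathbb H^{\x(t)}_t$, and hence also under $\mathbb G^{\x(t)}_t$. The difference $\breve Y-Y'$ comes from the remaining routes and work of these jobs, and from arrivals during a period of length $s$. So $\Omega_t\cap\{|\breve Y-Y'|>t^{2/5}\}$ is rare under $\tilde\Prob_x$, uniformly in $x$. When $v_t(x)$ is bounded, the density of $\mathbb G^x_t$ is at most $1/g_t(x)\le Ct^{b/2}$, so this event is also rare under $\mathbb G^x_t$.

We may thus replace $Y'$ by $\breve Y$. Since $v_t(\x(t))$ is tight, Lemma~\ref{lem:local} gives
\[
\E\big[e^{\mathrm i\theta\cdot Y(t)/\sqrt t}\,\big|\,\x(t)\big]-\exp\big(\mathrm i\theta\cdot Lv_t(\x(t))-\tfrac12\theta\tr\Sigma_0\theta\big)\to0
\]
in $L^1$. Multiply by $e^{\mathrm i\theta'\cdot v_t(\x(t))}$, take expectations, and pass to the limit.
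\end{proof}

The $\eta$ coordinates of this decomposition read
\begin{equation}\label{eq:deconv}
\widehat\eta=L_\eta\widehat Q+Z_\eta,
\end{equation}
where $L_\eta$ is a square matrix indexed by $\cC_O$.

\begin{lemma}\label{lem:L}
$L_\eta$ is non-singular.
\end{lemma}
\begin{proof}
Consider the network with the same rates and routing and with PS at every station. As PS is symmetric, Proposition~\ref{prop:split} applies to it with the same split $(\cC',\cC'')$, and hence with the same $L$. By \eqref{eq:deconv}, $\Cov(\widehat Q,\widehat\eta)=\Cov(\widehat Q)L_\eta\tr$. So it suffices to show, for this network, that $\Cov(\widehat Q,u\cdot\widehat\eta)=0$ implies $u=0$.

Let $\alpha_k'=u_k\alpha_k$ on $\cC''$ and $w_k=u_kd_k$ on $\cC'$, both being zero elsewhere. By Proposition~\ref{prop:fclt}, the limit is $\widehat D=\cG\widehat V$ with $\cN=I-\cK\Pi$. The function $t\mapsto\Cov(\widehat V(t),u\cdot\widehat\eta)$ is linear on $[0,1]$. By \eqref{eq:linear}, so is $t\mapsto\Cov(\widehat D(t),u\cdot\widehat\eta)$. Let $a'$ and $d'$ be the covariances of $u\cdot\widehat\eta$ with the limits of $A$ and $S$ at time $1$. Taking covariances in \eqref{eq:limit} gives
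\[
a'=\alpha'+P\tr d',\qquad d'=\Theta\Pi a'+(I-\Theta\Pi)w .
\]
Our hypothesis says that $0=a'-d'=(I-\Theta\Pi)(a'-w)$. For $j\in O$ the block $I-q_j\Pi_j$ is invertible, so $a'=w$ on $\cC_O$. Thus $a'=0$ on $\cC''$, while $a'=P\tr a'$ off $\cC''$. By (A3), $a'=0$. It follows that $w=0$ and $\alpha'=0$, and so $u=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (iii)]
Under (a), convergence in law follows from Propositions~\ref{prop:fclt} and~\ref{prop:cov}.

Under (b), the law of $\widehat\eta$ is given by \eqref{eq:mart}, and is the same as in the all-PS network. The characteristic function of $Z_\eta$ has no zeros. So \eqref{eq:deconv} determines the law of $L_\eta\widehat Q$, and by Lemma~\ref{lem:L} that of $\widehat Q$. By Proposition~\ref{prop:split}, every limit point $\widehat Y$ then has the same law as in the all-PS network, which is covered by (a).

In both cases, part (i) with $p>2$ makes $|X(t)|^2/t$ uniformly integrable. Hence $\Cov(D(t))/t\to\Sigma$. Formulas \eqref{eq:var} and \eqref{eq:cov} follow from $(I-F)^{-1}=I+P_cRB$.
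\end{proof}

\section{Class-dependent Service Rates}\label{sec:super}

We turn to the queue of Theorem~\ref{thm:super}. Put $\varrho=\rho_2q=q^{-H}>1$, so that $\rho_1+\varrho=1/q$. Fix $\beta\in(1/2,H)$. We allow the queue to start with $n\ge0$ jobs of class $1$.

Number the services in the order in which they are performed. Let $z(i)=(z_1(i),z_2(i))$ count the first $i$ services by class. Let $\tau(i)$ be their total duration, and $e(i)$ the number of exogenous arrivals during them. Both $\tau(i)-\rho\cdot z(i)$ and $e(i)-\rho\cdot z(i)$ are martingales whose increments have bounded moments of all orders. Since $\rho_1+\rho_2>1$, each busy period is infinite with probability bounded away from zero. Define $\Xi$ as the sum of $1$, the number of idle periods, the total idle time, and
\[
\sup_{i\ge1}\,i^{-\beta}\big(|\tau(i)-\rho\cdot z(i)|+|e(i)-\rho\cdot z(i)|\big).
\]
By Burkholder's inequality, each moment of $\Xi$ is bounded uniformly in $n$. The constants in the $O(\cdot)$ terms below are deterministic. Put
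\[
u(i)=z_1(i)+\varrho z_2(i)+\frac{nq}{1-q},\qquad v(i)=z_1(i)-\frac{z_2(i)}q-\frac n{1+\varrho}.
\]
Then $u(i)\ge i$ and $|v(i)|\le Cu(i)$. For $i>n$, let $i^-<i$ be the number of services completed strictly before the job receiving service $i$ joined the queue for that service.

\begin{lemma}\label{lem:iterate}
There is a constant $C_0\ge1$ such that the following holds with $u_*=(C_0\Xi)^{1/(1-\beta)}$. Let $i_0=i$ and $i_{h+1}=i_h^-$. If $i_h>n$ and $u(i_h)\ge u_*$ for all $h<g$, then
\[
q^gu(i)=u(i_g)+O\big(\Xi u(i_g)^\beta\big),\qquad (-\varrho)^{-g}v(i)=v(i_g)+O\big(\Xi u(i_g)^\beta\big).
\]
\end{lemma}
\begin{proof}
Under FIFO, $z(i)$ also counts the first $i$ entries into the queue. Hence
\[
z_1(i)=n+\rho\cdot z(i^-)+O(\Xi i^\beta),\qquad z_2(i)=z_1(i^-)+O(1).
\]
Substituting into the definitions gives
\[
u(i^-)=qu(i)+O(\Xi u(i)^\beta),\qquad v(i)=-\varrho v(i^-)+O(\Xi u(i)^\beta).
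\]
For $C_0$ large, each ratio $u(i_{h+1})/u(i_h)$ lies in $[q/2,(1+q)/2]$. So the relative errors in the first recursion sum to $O(\Xi u(i_g)^{\beta-1})$. This proves the first claim, and also $u(i_h)\le Cq^{h-g}u(i_g)$. The error in the second claim is then at most
\[
C\,\Xi\,u(i_g)^\beta\sum_{h<g}(\varrho q^\beta)^{h-g}.
\]
The sum is bounded because $\varrho q^\beta=q^{\beta-H}>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $i$ be the number of services completed by time $t\ge1$. Then $D_{1,2}(t)=z_1(i)$ and $\rho\cdot z(i)=t+O(\Xi(i+1)^\beta)$. In particular $i\le C(t+u_*)$. With $c_0=q(1+q\varrho)$, solving for $z(i)$ in terms of $t$ and $v(i)$ gives
\begin{equation}\label{eq:time}
\begin{aligned}
D_{1,2}(t)&=qt+q\varrho\,v(i)+O\big(n+\Xi(i+1)^\beta\big),\\
u(i)&=c_0t+O\big(|v(i)|+n+\Xi(i+1)^\beta\big).
\end{aligned}
\end{equation}

\emph{Upper bound.} Take $n=0$, and apply Lemma~\ref{lem:iterate} with the first $g$ for which $u(i_g)<u_*$. If $g=0$, then $|v(i)|\le Cu_*$. Otherwise $u(i_g)\ge qu_*/2$, so $q^{-g}\le Cu(i)$ and $|v(i)|\le C\varrho^gu_*\le Cu_*u(i)^H$. By \eqref{eq:time}, $|D_{1,2}(t)-qt|\le C\,\Xi^{C}t^H$. This gives the upper bound.

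\emph{Lower bound.} Choose $\Xi_0$ so that $\Prob(\Xi\le\Xi_0)\ge1/2$ for all $n$, and work on this event. Let $n_0\le n\le n_0/q^2+1$, with $n_0$ large enough that $u\ge u_*$ throughout. Apply Lemma~\ref{lem:iterate} with the first $g$ for which $i_g\le n$. Then $z(i_g)=(yn,0)$ for some $y\in[0,1]$. As before, $v(i)=O(t^H)$ for fixed $n_0$, so $u(i)\sim c_0t$ by \eqref{eq:time}. Therefore
\begin{equation}\label{eq:root}
\frac{c_0tq^g}{n}=y+\frac q{1-q}+\epsilon_1,\qquad
\frac{v(i)}{n(-\varrho)^g}=y-\frac1{1+\varrho}+\epsilon_2 .
\end{equation}
The errors $\epsilon_1,\epsilon_2$ can be made uniformly small by taking first $n_0$ and then $t$ large.

Put $w=2/3+q/(1-q)$. Given a large $t$ and either parity, choose $g_*$ of that parity with $c_0tq^{g_*}/w\in[n_0,n_0/q^2)$. Set $n=\lceil c_0tq^{g_*}/w\rceil$. The endpoints of the interval $[q/(1-q),1/(1-q)]$ have ratio $q$, and $w$ lies in its interior. So the first relation in \eqref{eq:root} forces $g=g_*$, with $y$ close to $2/3$. Since $1/(1+\varrho)<1/2$, the second relation and \eqref{eq:time} give
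\[
(-1)^{g_*}\big(D_{1,2}(t)-qt\big)\ge ct^H .
\]

Now start the queue empty. The probability of exactly $n$ arrivals and no service completion during $[0,1]$ is bounded below over our finite range of $n$. By the Markov property, each of the two events $\{\pm(D_{1,2}(t+1)-qt)\ge ct^H\}$ has probability bounded below for large $t$. This gives the lower bound.

Finally, any $q\in(0,1)$ and $H\in(1/2,1)$ are obtained from $\rho_1=q^{-1}-q^{-H}$ and $\rho_2=q^{-1-H}$.
\end{proof}

\section{Numerical Example}\label{sec:example}

Take one station with $\mu=3$. Jobs arrive at rate $4$ and follow the route $0\to1\to2\to0$. Then $q=1/2$, $a=(4,2)\tr$ and $d=(2,1)\tr$. With the flows listed in route order,
\[
\lambda=\begin{bmatrix}4\\2\\1\end{bmatrix},\qquad
R=\begin{bmatrix}1/8&-1/4\\-1/8&1/4\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}4&1/2&-1/2\\1/2&1&1/2\\-1/2&1/2&1\end{bmatrix}.
\]
This $\Sigma$ holds under FIFO and under every symmetric discipline. The total output $D_{1,2}+D_{2,0}$ has asymptotic variance $3$, as it must for a saturated exponential server. If that output were split independently between the classes, $\sigma^2_{1\to2}$ would be $2$. The true value is $1$, because an excess of class $1$ completions creates class $2$ jobs, which later displace class $1$ jobs.

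The discipline shows up at two different times. The diagonal entry of $(I-F(z))^{-1}$ for the flow $1\to2$ is $1/(1+2z/3)$. So Proposition~\ref{prop:cov} gives
\[
\Cov\big(\widehat D_{1,2}(1),\widehat D_{1,2}(2)\big)=\frac32+2\sum_{\n\ge1}\Big(-\frac23\Big)^{\n}\,\E\big[(2U_\n)\wedge1\big].
\]
Under FIFO, $U_\n=2^{-\n}$ and the covariance is $1/2$. Under PS, $U_\n$ is a product of $\n$ independent uniform variables and the covariance is $(7+3\cdot2^{-5/3})/10\approx0.794$. A Brownian motion with the same variance would give $1$.

For comparison, keep the route and FIFO, but take arrival rate $1$ and mean service times $1$ and $12$. In Theorem~\ref{thm:super} we then have $q=1/4$ and $\rho_2q=3$. The variance of $D_{1,2}(t)$ is of order $t^{\log_23}\approx t^{1.585}$.

\section{Conclusion}\label{sec:concl}

Under condition (a) or (b) of Theorem~\ref{thm:main}, the asymptotic covariances of flows in an overloaded Kelly network with no critical station are determined by the traffic equations and their derivatives. They do not depend on the disciplines, although the limit process can. With class-dependent service rates the variance can grow faster than linearly.

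Three questions remain. First, we do not know whether part (iii) holds under (A1)--(A4) alone; condition (b) is what supplies enough coordinates for the deconvolution \eqref{eq:deconv}. Second, our time reversal needs Poisson arrivals and exponential services, so we do not cover the general primitives allowed in \cite{MNS}. Third, we have not treated networks with critical stations.

\end{document}
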